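# $\mathcal H_2$-Optimal Damper Positions for the Weakly Damped 1D Wave Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** One viscous damper is to be attached to a string so that the $\mathcal H_2$ norm from the forcing to the average displacement is minimal. Mlinarić, Gugercin, and Tomljanović derived the transfer functions for this problem. They observed numerically that, under boundary forcing, local minima gather near integer fractions of the length. We determine the global optima when the internal damping $d$ is zero or sufficiently small. Under boundary forcing with $d=0$, the best position for every viscosity is one of $\frac12,\frac14,\frac16,\dots$ of the length, and we find the viscosities at which it switches. For small $d>0$ the optimal positions still lie exactly in this list, uniformly on compact sets of positive viscosities, and the joint optimum over position and viscosity is exactly at the midpoint. Under uniform forcing the joint optimum leaves the midpoint, by a distance asymptotic to an explicit multiple of $\sqrt d$. For boundary forcing and every $d>0$, we also show that the norm has a corner at each rational position. The corner is convex for even denominators and concave for odd ones. For fixed viscosity and small $d$, these corners produce at least a constant times $1/d$ strict local minima.

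**Keywords:** damping optimization, damper placement, wave equation, $\mathcal H_2$ norm, nonsmooth optimization

## 1 Introduction

We study a string of unit length and stiffness, with internal damping $d\ge0$ and a damper of viscosity $g>0$ at position $p\in(0,1)$:
$$
\begin{aligned}
&w_{tt}+(d+g\delta_p)w_t=w_{xx}+(1-\chi)u(t),\\
&w(0,t)=\chi u(t),\qquad w(1,t)=0,\qquad y(t)=\int_0^1w(x,t)\,\mathrm dx .
\end{aligned}\tag{1.1}
$$
The choice $\chi=1$ is *boundary forcing* and $\chi=0$ is *uniform forcing*. A string of length $\ell$ and stiffness $k$, with internal damping $\tilde d$ and a damper of viscosity $\mathfrak g$ at $\mathfrak p$, reduces to (1.1) with $d=\tilde d\ell/\sqrt k$, $g=\mathfrak g/\sqrt k$, and $p=\mathfrak p/\ell$.

Let $H$ be the transfer function from $u$ to $y$. The problem, posed in [MGT25], is to minimize
$$
J(p,g,d)=\|H\|^2=\frac1\pi\int_0^\infty|H(i\omega)|^2\,\mathrm d\omega\in(0,\infty]
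$$
over $p$ and $g$. The subscripts $\mathrm B$ and $\mathrm U$ distinguish the two forcings. Statements without a subscript apply to both.

### 1.1 Prior Work on Finite-dimensional Systems

For one damper and no internal damping, Veselić [Ves90] showed that the average total energy has the form $\mathcal A/g+\mathcal Bg$. Truhar and Veselić [TV25] and Tambača and Truhar [TT26] used this formula to compare positions on discretized strings. The latter paper locates local minima between the nodes of the selected modes and derives gradients for the discrete criteria. Algorithms that treat positions and viscosities together are also given in [UGT26, NT26]. As noted in [NT26], the methods of [TT26, UGT26] do not guarantee a global optimum.

### 1.2 Prior Work on the Wave Equation

The spectrum of a string with a point damper depends on the arithmetic of the position, and the viscosity $g=2$ plays a special role [BRT82, CH08]. For a string with one free end, Ammari, Henrot, and Tucsnak [AHT01] characterized the exponentially stabilizing positions and optimized the decay rate.

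The closest work is [MGT25], which computes $H$ and plots $J$ for $d=0.8$. For boundary forcing, the plots suggest local minima and saddle points near $\frac12,\frac13,\frac14,\dots$. For uniform forcing, they show an off-center optimum at $p\approx0.4388$. We are not aware of an earlier proof of optimality for either forcing.

Three ideas used below come from other areas. The orthogonal system in Section 2.3 is of the type introduced by Clark [Cla72]. Describing high frequencies by a function on a torus is standard for delay systems [GM11]. The computation in Section 3.3 was suggested by the geometric form of certain correlations of planar autoregressive fields [BR93, GW04]. We prove what we need in each case.

### 1.3 Outline

Our results are the following. Fractions are always in lowest terms.

1. Under boundary forcing with $d=0$, the norm is finite exactly at the fractions with even denominator. For every $g$, each optimal position is $1/b$ with $b$ even, and $b$ is given by explicit thresholds in $g$ (Theorem 3.1).
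2. For $g$ in a compact subset of $(0,\infty)$ and small $d>0$, the optimal positions are still exactly of this form. For small $d$, the joint optimum is unique and has $p=\frac12$ (Theorem 3.4).
3. For all $d,g>0$, the function $J_{\mathrm B}$ is differentiable in $p$ exactly at the irrational numbers. We compute the jump of the derivative at $a/b$ and show that its sign is $(-1)^b$ (Theorem 3.6).
4. For fixed $g$ and small $d>0$, the function $J_{\mathrm B}$ has at least $c/d$ strict local minima in $p$ (Theorem 3.7).
5. Under uniform forcing, for fixed $g$ and small $d>0$, the midpoint is optimal if $g^2<2+2\sqrt5$ and is not optimal if $g^2>2+2\sqrt5$. As $d\to0$, the joint optimum satisfies $g\to4$ and $|p-\frac12|\sim c_*\sqrt d$, with $c_*\approx0.0496$ (Theorem 4.2).

The smallness thresholds for $d$ are not computed. Section 2 contains the tools common to both forcings. Sections 3 and 4 treat boundary and uniform forcing, and Section 5 concludes.

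## 2 Wave Equation

### 2.1 Transfer Functions

Put $q=1-p$, $z=\sqrt{s^2+ds}$, $\alpha=zp$, $\beta=zq$, $\gamma=gs/z$, and
$$
\begin{aligned}
D&=\sinh(\alpha+\beta)+\gamma\sinh\alpha\sinh\beta,\\
N_{\mathrm B}&=\cosh(\alpha+\beta)-1+\gamma\sinh\beta\,(\cosh\alpha-1),\\
N_{\mathrm U}&=\cosh(\alpha+\beta)-1+\gamma\bigl(\sinh(\alpha+\beta)-\sinh\alpha-\sinh\beta\bigr).
\end{aligned}
$$
We write $f(\alpha,\beta,\gamma)=N_{\mathrm B}/D$. Theorems 3.1 and 4.1 of [MGT25], whose derivation also applies to $d=0$, state that
$$
H_{\mathrm B}=\frac fz,\qquad H_{\mathrm U}=\frac1{z^2}-\frac{2N_{\mathrm U}}{z^3D}.\tag{2.1}
$$
Equivalently,
$$
H=(1-\mu)H^0+\mu H^\infty,\qquad \mu=\frac{\gamma}{Z+\gamma},\qquad Z=\coth\alpha+\coth\beta,\tag{2.2}
$$
where
$$
H^0_{\mathrm B}=\frac{\tanh\frac z2}{z},\quad
H^\infty_{\mathrm B}=\frac{\tanh\frac\alpha2}{z},\quad
H^0_{\mathrm U}=\frac{z-2\tanh\frac z2}{z^3},\quad
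H^\infty_{\mathrm U}=\frac{z-2\tanh\frac\alpha2-2\tanh\frac\beta2}{z^3}.
$$

Expanding in powers of $z$ shows that $D/z$ and $HD/z$ are entire in $(s,p,g,d)$, and that $D/z=1$ at $s=0$. A zero $s$ of $D/z$ is an eigenvalue of (1.1), and its eigenfunction $Q$ satisfies
$$
(s^2+ds)\int_0^1|Q|^2+gs|Q(p)|^2+\int_0^1|Q'|^2=0 .
$$
Hence there are no zeros with $\operatorname{Re}s>0$, and none on the imaginary axis if $d>0$. For $d=0$ and $s=i\omega$ we have $\operatorname{Re}(D/z)=\sin\omega/\omega$. In particular, for $|\omega|\le\pi/2$ the function $H(i\omega)$ is smooth in all parameters, up to and including $d=0$.

For $|s|\ge1$ and small $d$ we use the branch $z=s\sqrt{1+d/s}$. Then
$$
z=s+\frac{d}{1+\sqrt{1+d/s}}=s+\frac d2+O\Bigl(\frac{d^2}{|s|}\Bigr),\qquad
\gamma=\frac g{\sqrt{1+d/s}}=g+O\Bigl(\frac d{|s|}\Bigr).\tag{2.3}
$$

### 2.2 Frequency Domain Estimates

Let $\rho(x)=\operatorname{dist}(x,\mathbb Z)$ and $I_n=[(n-\frac12)\pi,(n+\frac12)\pi]$. Sums over odd integers run over the positive ones. Unless stated otherwise, the positive constants $c,C$ are uniform for small $d$ and for $p,g$ in compact subsets of $(0,1)$ and $(0,\infty)$. The symbol $\asymp$ denotes two-sided bounds with such constants.

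**Lemma 2.1.** *If $\alpha,\beta,\gamma$ have nonnegative real parts, then*
$$
|D|\ge\operatorname{Re}\gamma\,|\sinh\alpha\sinh\beta|+2\sqrt{\operatorname{Re}\alpha\operatorname{Re}\beta}.\tag{2.4}
$$
*Let $n\ge1$ and $\omega\in I_n$. Let $z,\gamma$ be any complex numbers with*
$$
|z-i\omega-d/2|\le d/4,\qquad|\gamma-g|\le g/2,\tag{2.5}
$$
*and put $\alpha=zp$, $\beta=zq$. Then*
$$
|D|\asymp W:=d+|\omega-n\pi|+\rho(np)^2 .\tag{2.6}
$$

*Proof.* We have $D=\sinh\alpha\sinh\beta\,(\gamma+Z)$ and $\operatorname{Re}\coth\alpha\ge\operatorname{Re}\alpha/|\sinh\alpha|^2$. The inequality of arithmetic and geometric means gives (2.4).

Under (2.5), it follows that $d$, $|\sinh\alpha\sinh\beta|$, and $|\sinh z|$ are at most $C|D|$. Multiplying $\sinh\alpha=\sinh z\cosh\beta-\cosh z\sinh\beta$ by $\sinh\alpha$ gives $|\sinh\alpha|^2\le C|D|$. Finally, $|\sinh z|=|\sin\omega|+O(d)$, and both $|\sinh\alpha|$ and $|\sinh\beta|$ equal $|\sin n\pi p|+O(d+|\omega-n\pi|)$. These facts give both bounds in (2.6). $\square$

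By (2.3), the actual values of $z$ and $\gamma$ at $s=i\omega$ satisfy (2.5) when $d$ is small.

**Lemma 2.2.** *Let $p_0=a/b$ with $b$ even, and let $G\subset(0,\infty)$ be compact. There are $\sigma,C>0$, depending on $p_0$ and $G$, such that $H(s;p_0)$ is holomorphic in $(s,g,d)$ for $|\operatorname{Re}s|\le\sigma$, $\operatorname{dist}(g,G)\le\sigma$, $|d|\le\sigma$. In this region,*
$$
|H_{\mathrm B}|\le C(1+|s|)^{-1},\qquad|H_{\mathrm U}|\le C(1+|s|)^{-2}.
$$
*Consequently, $J(p_0,g,d)$ is analytic in $(g,d)$ near $G\times\{0\}$.*

*Proof.* Regard $D,N_{\mathrm B},N_{\mathrm U}$ as functions of $(z,\gamma)$. They have period $2\pi ib$ in $z$. They vanish on $i\pi b\mathbb Z$, because $b$ is even. For $\gamma>0$, these are the only zeros of $D$ on the imaginary axis, and they are simple.

After cancelling $\sinh(z/b)$, the quotients $N/D$ are therefore periodic, holomorphic, and bounded for small $|\operatorname{Re}z|$ and $\operatorname{dist}(\gamma,G)$. By (2.3), this covers $|s|\ge1$. Section 2.1 covers $|s|\le1$. The last claim follows from $J=\frac1{2\pi i}\int_{i\mathbb R}H(s)H(-s)\,\mathrm ds$. $\square$

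For such $p_0$, put $\Delta H=H(\cdot\,;p)-H(\cdot\,;p_0)$. Expanding the square and moving the contour in the cross term gives
$$
J(p,g,d)-J(p_0,g,d)=\frac1{\pi i}\int_{\operatorname{Re}s=\sigma}\Delta H(s)\,H(-s;p_0)\,\mathrm ds+\|\Delta H\|^2 .\tag{2.7}
$$
This holds for small $d>0$, and also for $d=0$ if $p$ has an even denominator. In both cases the integrand is holomorphic and $O(|s|^{-2})$ in the strip $0\le\operatorname{Re}s\le\sigma$, by (2.4) and Lemma 2.2.

The next lemma prevents minimizers from escaping to the boundary of the parameter domain.

**Lemma 2.3.** *Let $d_k\to0$, and let $(p_k,g_k)\in(0,1)\times(0,\infty)$ be such that $J(p_k,g_k,d_k)$ is bounded. Then a subsequence converges to some $(p,g)\in(0,1)\times(0,\infty)$, and along it $J(p,g,0)\le\liminf J(p_k,g_k,d_k)$.*

*Proof.* We may assume that $p_k\to p\in[0,1]$, $g_k\to g\in[0,\infty]$, and $g_kp_kq_k\to\tau\in[0,\infty]$. If $(p,g)$ is interior, Fatou's lemma gives the claim. In every other case we exhibit an almost everywhere limit with a pole on the imaginary axis, which contradicts Fatou's lemma.

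If $0<p<1$ and $g\in\{0,\infty\}$, the limit of (2.2) is $H^0$ or $H^\infty$.

If $p\in\{0,1\}$, then $\mu\to\tau s/(1+\tau s)$, read as $1$ for $\tau=\infty$. Also $H^\infty\to H^0$, so the limit is $H^0$, except under boundary forcing with $p=0$. In that case $H^\infty\to0$, and the limit is $H^0/(1+\tau s)$ if $\tau<\infty$.

It remains to treat boundary forcing with $p=0$ and $\tau=\infty$. We may assume that $e^{i\pi/p_k}$ converges. Translate the frequency by putting $s=i(\pi/p_k+\nu)$. Then $\alpha=i\pi+p_k(i\nu+o(1))$. For almost every $\nu$, the numbers $\coth\beta$ and $\tanh\frac z2$ stay bounded. Thus $\mu\to1$, $H^0\to0$, and $H\to-2/(\pi\nu)$. $\square$

### 2.3 The Limiting Case of No Internal Damping

For $d=0$, the norm has the form found by Veselić in finite dimensions, and both coefficients can be computed.

**Theorem 2.4.** *If $p$ is a fraction with odd denominator, then $J(p,g,0)=\infty$. If $p=a/b$ with $b$ even, then*
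$$
J_{\mathrm B}(p,g,0)=\frac1g\sum_{n\text{ odd}}\frac4{(n\pi)^2\sin^2n\pi p}+g\Bigl(\frac p2-\frac1{2b^2}\Bigr),\tag{2.8}
$$
$$
J_{\mathrm U}(p,g,0)=\frac1g\sum_{n\text{ odd}}\frac{16}{(n\pi)^6\sin^2n\pi p}+g\,\frac{p^5+q^5}{60}.\tag{2.9}
$$
*For irrational $p$, the same formulas hold in $(0,\infty]$, with $1/b^2$ replaced by $0$.*

*Proof.* On the imaginary axis, $Z$ is imaginary and $H^0,H^\infty$ are real. Therefore
$$
J=\|(1-\mu)H^0\|^2+\|\mu H^\infty\|^2 .
$$
We have
$$
(1-\mu)H^0_{\mathrm B}=\frac{\cosh s-1}{sD},\qquad
(1-\mu)H^0_{\mathrm U}=\frac{1-\mu}{s^2}-\frac{2(\cosh s-1)}{s^3D},
$$
and $|1-\mu|\le1$. For odd $n$, we have $|\cosh s-1|\ge1$ on $I_n$, and $\int_{I_n}|D|^{-2}\ge c/\rho(np)^2$ by (2.6). Hence $J=\infty$ if $p$ has an odd denominator or if the corresponding series diverges. Assume from now on that neither happens.

Let $m$ be $\mu$ or $1-\mu$. Since $\operatorname{Re}Z\ge0$ in the closed right half-plane, $m$ is holomorphic and bounded there. On the axis, $|m|^2=\operatorname{Re}m$. For distinct imaginary zeros $i\omega_k$ of $m$, put $e_k=m/(s-i\omega_k)$. Closing the contour to the right, with a half residue when $k=l$, gives
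$$
\langle e_k,e_l\rangle=\operatorname{Re}\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{m(i\omega)\,\mathrm d\omega}{(\omega-\omega_k)(\omega-\omega_l)}=\tfrac12m'(i\omega_k)\,\delta_{kl}.
$$

The poles of $H^0$ are zeros of $1-\mu$, and the poles of $H^\infty$ are zeros of $\mu$. Each of $H^0,H^\infty$ is the sum $\sum r_k/(s-i\omega_k)$ of its principal parts. The corresponding term of $J$ therefore equals $\frac12\sum|r_k|^2m'(i\omega_k)$, provided this sum converges.

The poles of $H^0$ are $\pm in\pi$ with $n$ odd. There $m'=1/(g\sin^2n\pi p)$. The residue has modulus $2/(n\pi)$ for boundary forcing and $4/(n\pi)^3$ for uniform forcing. This gives the two series.

At a pole of $\coth\alpha$ alone, of $\coth\beta$ alone, or of both, we have $\mu'=gp$, $gq$, or $gpq$, respectively. The poles of $H^\infty_{\mathrm B}$ are $\pm in\pi/p$ with $n$ odd, and $|r_k|=2/(n\pi)$. Such a pole is shared with $\coth\beta$ exactly when $p=a/b$ and $a\mid n$. Since $a$ is odd, the sum is $g\bigl(\frac p2-\frac{p^2}{2a^2}\bigr)$. This proves (2.8).

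For $H^\infty_{\mathrm U}$, the residue at $s=\pm in\pi/p$ is $-4/(ps^3)$, and likewise with $q$ in place of $p$. At a common pole of $\coth\alpha$ and $\coth\beta$, the two indices have the same parity, because $a$ and $b-a$ are odd. Since $(1/p+1/q)^2pq=1/p+1/q$, the two contributions simply add. The total is $g(p^5+q^5)\sum_{n\text{ odd}}16/(n\pi)^6$, which proves (2.9). $\square$

## 3 Boundary Forcing

Throughout this section, $J=J_{\mathrm B}$ and $H=H_{\mathrm B}$. We first find the global optima for $d=0$ (Section 3.1) and for small $d$ (Section 3.2). We then compute the corners of $J$ (Section 3.3) and count its local minima (Section 3.4).

### 3.1 Optimal Positions Without Internal Damping

Put $g_0=0$ and, for even $b\ge2$,
$$
g_b=b(b+2)\sqrt{\frac{b+1}{6(b^2-2)}} .
$$
These numbers increase to infinity: $g_2=4$, $g_4\approx5.86$, $g_6\approx8.89$, and so on.

**Theorem 3.1.** *Let $d=0$. Then $J$ is finite exactly when $p$ is a fraction with even denominator. For even $b$,*
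$$
J(1/b,g,0)=\frac{b^2+8}{24g}+\frac{(b-1)g}{2b^2}.\tag{3.1}
$$
*This position minimizes $J(\cdot,g,0)$ if and only if $g_{b-2}\le g\le g_b$. No position of any other form is optimal for any $g$. The unique minimizer over $(p,g)$ is $(\frac12,2)$, where $J=\frac12$.*

*Proof.* Consecutive continued fraction denominators of an irrational $p$ are coprime. Hence $\rho(np)<1/n$ for infinitely many odd $n$, and the series in (2.8) diverges. For an even denominator it converges. This proves the first claim.

Write (2.8) as $\mathcal A/g+\mathcal Bg$. For $p=1/b$ with $b=2m$, grouping the terms by residue classes gives
$$
\mathcal A=\frac2{b^2}\sum_{j=0}^{m-1}\csc^4\frac{(2j+1)\pi}b .
$$
Differentiate $\sum_{j=0}^{m-1}\csc^2(\theta+j\pi/m)=m^2\csc^2m\theta$ twice and set $\theta=\pi/b$. This shows that the sum equals $(m^4+2m^2)/3$, and (3.1) follows. Denote its coefficients by $\mathcal A_b,\mathcal B_b$. Then
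$$
J\bigl(\tfrac1{b+2},g,0\bigr)-J\bigl(\tfrac1b,g,0\bigr)=\frac{b+1}{6g}\Bigl(1-\frac{g^2}{g_b^2}\Bigr),
$$
which gives the thresholds among the unit fractions.

We now exclude fractions with even denominator and numerator at least $3$. It suffices to find a convex combination $(\mathcal A',\mathcal B')$ of the pairs $(\mathcal A_b,\mathcal B_b)$ with $\mathcal A\ge\mathcal A'$ and $\mathcal B>\mathcal B'$.

For $\theta>0$ we have $\csc^2\theta\ge\theta^{-2}+\frac13$. This follows from the Laurent series for $\theta\le\pi/2$, and for larger $\theta$ the right side is below $1$. With $L=1/p$, we obtain
$$
\mathcal A\ge\max\Bigl\{\frac12,\frac{L^2+4}{24}\Bigr\},\qquad2\mathcal B\ge\frac1L-\frac1{9L^2}.
$$
If $L\le3.8$, then $2\mathcal B>\frac14$, and the pair $(\mathcal A_2,\mathcal B_2)=(\frac12,\frac18)$ suffices.

Let $L>3.8$, and put $x=L^2-4$ and $\varphi(x)=x^{-1/2}-x^{-1}$. Then $\mathcal A\ge(x+8)/24$ and $2\mathcal B_b=\varphi(b^2)$. So it is enough to show that $2\mathcal B>\hat\varphi(x)$, where $\hat\varphi$ interpolates $\varphi$ linearly between the nodes $4,16,36,\dots$. For $10.44<x\le16$,
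$$
\hat\varphi(x)=\tfrac14-\tfrac{x-4}{192}<0.217<\tfrac1{\sqrt{20}}-\tfrac1{180}\le2\mathcal B .
$$
Now let $b^2\le x\le(b+2)^2$ with $b\ge4$ even. We have $1/L\ge x^{-1/2}-2x^{-3/2}$, and therefore
$$
2\mathcal B-\varphi(x)\ge\frac8{9x}-\frac2{x^{3/2}}\ge\frac5{9(b+2)^2},
$$
because the middle expression decreases for $x\ge16$. The function $\varphi''(x)=(3\sqrt x-8)/(4x^3)$ also decreases there. The error bound for linear interpolation gives
$$
\hat\varphi(x)-\varphi(x)\le\frac{(b+1)^2(3b-8)}{2b^6}\le\frac12\Bigl(\frac{15}8\Bigr)^2\frac9{32}\cdot\frac1{(b+2)^2}<\frac5{9(b+2)^2}.
$$
Here we used $(b+1)(b+2)/b^2\le15/8$ and $(3b-8)/b^2\le9/32$. Thus $2\mathcal B>\hat\varphi(x)$.

Finally, the minimum of (3.1) over $g$ is $2\sqrt{\mathcal A_b\mathcal B_b}$. We have $\mathcal A_2\mathcal B_2=\frac1{16}$, while $\mathcal A_b\mathcal B_b>(b-1)/48\ge\frac1{16}$ for $b\ge4$. For $b=2$, the minimum is attained at $g=2$. $\square$

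### 3.2 Optimal Positions for Weak Internal Damping

For $d>0$ the norm is finite at every position, so one might expect the optimum to drift. We show that it does not. The first lemma isolates the nonsmooth part of a frequency integral.

**Lemma 3.2.** *Let $P$ be a compact interval and $\lambda:P\to\mathbb R^r$ affine. Let $\Phi(\theta,p,t)$ be smooth and real on $(\mathbb R/2\pi\mathbb Z)^r\times P\times[0,1]$. Suppose that $\Phi(\cdot,p,0)$ is even, with Fourier coefficients $c_k(p)$. Then*
$$
\mathcal I(p)=\frac1\pi\int_1^\infty\Phi\bigl(\omega\lambda(p),p,1/\omega\bigr)\frac{\mathrm d\omega}{\omega^2}
$$
*differs from $-\frac12\sum_kc_k(p)|k\cdot\lambda(p)|$ by a $C^1$ function. Its Lipschitz constant is bounded in terms of $\lambda$ and finitely many derivatives of $\Phi$. The mean of its one-sided derivatives is obtained by differentiating under the improper integral.*

*Proof.* Write $\Phi=\Phi|_{t=0}+t\Phi_1$. The contribution of $\Phi_1$ is $C^1$, since the $p$-derivative of its integrand is $O(\omega^{-2})$. The rest is $\frac1\pi\sum_kc_k(p)h(k\cdot\lambda(p))$, where
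$$
h(x)=\int_1^\infty\frac{\cos\omega x}{\omega^2}\,\mathrm d\omega=1-\frac\pi2|x|+\int_0^1\frac{1-\cos\omega x}{\omega^2}\,\mathrm d\omega .
$$
The last integral has a bounded continuous derivative. The mean of the one-sided derivatives of $h$ is $-\int_1^\infty\omega^{-1}\sin\omega x\,\mathrm d\omega$, and the partial integrals are uniformly bounded. Since $c_k$ and $c_k'$ decay faster than any power of $|k|$, all claims follow term by term. $\square$

**Lemma 3.3.** *Let $p_0=a/b$ with $b$ even, and let $G\subset(0,\infty)$ be compact. There are $d_0,\varepsilon_0>0$ such that*
$$
J(p_0+\varepsilon,g,d)\ge J(p_0,g,d)+|\varepsilon|\qquad\text{for }|\varepsilon|\le\varepsilon_0,\ g\in G,\ 0<d\le d_0 .
$$

*Proof.* Constants may depend on $p_0$ and $G$. We use (2.7) with $p=p_0+\varepsilon$ and $\varepsilon\ne0$.

For $s=\sigma+i\omega$ with $\omega\ge1$, the function $\omega^2\operatorname{Re}[H(s;p)H(-s;p_0)]$ has the form required in Lemma 3.2, with $\lambda(p)=(p,q,1/b)$. The derivatives of $\Phi$ are bounded uniformly in $g$ and small $d$. For the first factor this follows from (2.3) and (2.4), and for the second from the proof of Lemma 2.2. Evenness at $t=0$ follows by complex conjugation. The range $|\omega|\le1$ contributes a smooth function. Hence the first term of (2.7) is $O(|\varepsilon|)$, uniformly in $d$.

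For the second term, let $\delta=\max\{\sqrt d,b|\varepsilon|\}$, which we may assume small. Consider the integers $n$ with
$$
na\equiv-\operatorname{sgn}\varepsilon\pmod b,\qquad\bigl|\,n|\varepsilon|-1/b\,\bigr|\le\delta .
$$
There are at least $\delta/(b|\varepsilon|)$ of them. They are odd, positive, and at most $2/(b|\varepsilon|)$, and they satisfy $\rho(np)\le\delta$.

For such $n$ and $|\omega-n\pi|\le\delta^2$, we have $N_{\mathrm B}=-2+O(\delta)$, and $|D|\le C\delta^2$ by (2.6). Since $|H(i\omega;p_0)|\le C/n$, it follows that $|\Delta H|\ge c/(n\delta^2)$. Therefore
$$
\|\Delta H\|^2\ge c\,\frac\delta{|\varepsilon|}\cdot\delta^2\cdot\frac{\varepsilon^2}{\delta^4}=c\,\frac{|\varepsilon|}\delta .
$$
For small $\delta$, this exceeds the first term of (2.7) in modulus by at least $|\varepsilon|$. $\square$

The neighborhood in Lemma 3.3 does not shrink with $d$. This is what makes the following result exact.

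**Theorem 3.4.**

1. *For every compact $G\subset(0,\infty)$ there is $d_0>0$ with the following property. For $g\in G$ and $0\le d\le d_0$, the function $J(\cdot,g,d)$ attains its minimum, and every minimizer is $1/b$ with $b$ even. If $G\subset(g_{b-2},g_b)$, the only minimizer is $1/b$.*
2. *For all sufficiently small $d\ge0$, the function $J(\cdot,\cdot,d)$ has exactly one global minimizer in $(0,1)\times(0,\infty)$. It is $(\frac12,g^*(d))$, where $g^*$ is analytic and $g^*(0)=2$. This pair also minimizes the $\mathcal H_\infty$ norm.*
3. *Each fixed fraction with even denominator is the position of a strict local minimizer of $J(\cdot,\cdot,d)$ for all sufficiently small $d>0$.*

*Proof.* Theorem 3.1 covers the $\mathcal H_2$ claims for $d=0$.

(1) Let $P$ be the finite set of positions that are optimal at $d=0$ for some $g\in G$. We claim that for small $d$, every $p\notin P$ satisfies $J(p,g,d)>\min_PJ(\cdot,g,d)$. Otherwise there are counterexamples with $d\to0$. By Lemmas 2.2 and 2.3, a subsequence of their positions converges to a point $p_0\in P$. Lemma 3.3 then shows that $p_0$ is strictly better than these positions, a contradiction.

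(3) The function $J(p_0,g,0)=\mathcal A/g+\mathcal Bg$ has a positive second derivative and is minimal at $\sqrt{\mathcal A/\mathcal B}$. Fix a compact interval around this point. By Lemma 2.2, for small $d$ the function $J(p_0,\cdot,d)$ has a unique minimizer in the interval, and it depends analytically on $d$. Lemma 3.3 completes the argument.

(2) Let $g^*(d)$ be the minimizer just found for $p_0=\frac12$. By Lemma 2.3 and Theorem 3.1, all pairs with $J(p,g,d)\le J(\frac12,g^*(d),d)$ tend to $(\frac12,2)$ as $d\to0$. For small $d$, Lemma 3.3 then forces $p=\frac12$, and hence $g=g^*(d)$.

At $(\frac12,2,0)$ we have $H=(1-e^{-s/2})/s$. Its modulus on the axis has a unique, nondegenerate global maximum at $\omega=0$. By Lemma 2.2 and evenness in $\omega$, the maximum stays at $0$ for small $d$. Since $H(0)=\frac12$ for all parameters, the $\mathcal H_\infty$ norm is minimal. $\square$

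**Remark 3.5.** The finite difference model of [MGT25, Section 2.3] misses this optimum on every mesh. Let $d>0$, let the output be a linear combination of the interior displacements, and put the damper at the first interior node. The input acts at the same node. The Sherman–Morrison formula then gives $H_h=H_h^0/(1+gsR(s)/h)$. Here $h$ is the mesh size, $H_h^0$ is the transfer function without the damper, and $R$ is the first diagonal entry of the resolvent. Since $\operatorname{Re}(sR)>0$ for $s\in i\mathbb R\setminus\{0\}$, dominated convergence gives $\|H_h\|\to0$ as $g\to\infty$. The discrete infimum is thus $0$, whereas the minimum of $J$ is $\frac12+O(d)$.

### 3.3 Corners at Rational Positions

We now allow arbitrary $d>0$. Consider the equations
$$
\coth\xi=g+\coth(\eta+dq),\qquad\coth\eta=g+\coth(\xi+dp).\tag{3.2}
$$
The rule $T_p(\coth\xi)=g+\coth(\xi+dp)$ defines a Möbius map. It sends the closed right half-plane, including $\infty$, into a compact subset of the open one, and it sends $[1,\infty]$ into $(1,\infty)$. By the Schwarz lemma, $T_qT_p$ has exactly one fixed point in the half-plane, and this point lies in $(1,\infty)$. Hence (3.2) has a unique solution $\xi,\eta>0$. Put
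$$
X=\operatorname{csch}\xi,\quad X'=\operatorname{csch}(\xi+dp),\quad Y=\operatorname{csch}\eta,\quad Y'=\operatorname{csch}(\eta+dq),
$$
$$
K=\frac{XX'}{X^2Y^2-X'^2Y'^2}>0,\qquad
C_{m,n}=\begin{cases}
g^2-XX'-YY',&m,n\text{ even},\\
-g(X-X'),&m\text{ odd},\ n\text{ even},\\
-g(Y-Y'),&m\text{ even},\ n\text{ odd},\\
XY+X'Y',&m,n\text{ odd}.
\end{cases}
$$

**Theorem 3.6.** *Let $d,g>0$. Then $J(\cdot,g,d)$ is locally Lipschitz, and it is differentiable at every irrational position. At $p=a/b$, its one-sided derivatives exist and*
$$
\kappa:=\partial_p^+J-\partial_p^-J=4bK\,\frac{C_{b-a,a}\cosh\Lambda+C_{0,0}}{\sinh^2\Lambda},\tag{3.3}
$$
*where $\Lambda=(b-a)(\xi+dp/2)+a(\eta+dq/2)$. Moreover, $\kappa>0$ if $b$ is even, and $\kappa<0$ if $b$ is odd. In particular, a fraction with odd denominator is never a local minimizer.*

*Proof.* The exact formulas in (2.3) hold for $s=i\omega$, $\omega\ge1$, and every $d>0$. They show that $z-i\omega$ and $\gamma$ are smooth functions of $t=1/\omega\in[0,1]$ with positive real parts. By (2.4), Lemma 3.2 applies to $\omega^2|H(i\omega)|^2$, with $\lambda=(p,q)$ and
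$$
\Phi(\theta,p,0)=\bigl|f(dp/2+i\theta_1,\ dq/2+i\theta_2,\ g)\bigr|^2 .
$$
The terms $k=(m,n)$ with $mn\ge0$ add up to a $C^1$ function. Thus, up to a $C^1$ function,
$$
J=-\sum_{m,n\ge1}c_{m,-n}(p)\,|mp-nq| .
$$
This proves the regularity claims and gives
$$
\kappa=-2b\sum_{j\ge1}j\,c_{j(b-a),-ja}.\tag{3.4}
$$

We next show that, for $m,n\ge1$,
$$
c_{m,-n}=-4K\,C_{m,n}\,e^{-m(\xi+dp/2)-n(\eta+dq/2)}.\tag{3.5}
$$
Treat $\alpha,\beta$ as independent variables and omit the argument $\gamma=g$. The definition of $f$ can be rewritten as
$$
f(\alpha,\beta)=\coth\alpha-\operatorname{csch}\alpha\,\frac{g+\operatorname{csch}\alpha+\operatorname{csch}\beta}{g+\coth\alpha+\coth\beta}.
$$
Put $\alpha'=dp-\alpha$ and $\beta'=dq-\beta$. Then $e^{d(mp+nq)/2}c_{m,-n}$ is the mean of
$$
f(\alpha,\beta)\,f(\alpha',\beta')\,e^{m\alpha+n\beta'}
$$
over one period of each of the lines $\operatorname{Re}\alpha=dp/2$ and $\operatorname{Re}\beta'=dq/2$.

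First move the $\alpha$-line to $-\infty$, assuming $g+\coth\beta\ne1$. Both factors $f$ have finite limits there, and the second has no poles on the way. The first has two simple poles per period, at $\coth\alpha=-g-\coth\beta$, and both have $\operatorname{Re}\alpha<0$. The mean over $\alpha$ is therefore $e^{n\beta'}R(\beta')$, where
$$
R(\beta')=\sum_{\coth\alpha=-g-\coth\beta}e^{m\alpha}\sinh\alpha\,(g+\operatorname{csch}\alpha+\operatorname{csch}\beta)\,f(\alpha',\beta').
$$
This expression is symmetric in the two roots. It is therefore single valued and periodic in the half-plane $\operatorname{Re}\beta'\le dq/2$.

A pole of $f(\alpha',\beta')$ requires $g+\coth\alpha'+\coth\beta'=0$. Then $\coth(-\alpha)$ is the fixed point of $T_qT_p$, so $\alpha\equiv-\xi$ and $\beta'\equiv-\eta$ modulo $i\pi$.

The points with $g+\coth\beta=1$ are removable singularities of $R$. Near them $\operatorname{Re}\alpha\to-\infty$, and $e^{m\alpha}\sinh\alpha$ stays bounded because $m\ge1$. The factor $f(\alpha',\beta')$ stays bounded because the fixed point is not $1$. Finally, $R$ is bounded as $\operatorname{Re}\beta'\to-\infty$, since then $\coth\alpha\to-g-1$ and $g+\coth\alpha'+\coth\beta'$ has a positive limit.

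We may thus move the $\beta'$-line to $-\infty$ as well. Along each root we have $\mathrm d\alpha'/\mathrm d\beta'=-\operatorname{csch}^2\beta/\operatorname{csch}^2\alpha$. Hence, at the poles,
$$
\frac{\mathrm d}{\mathrm d\beta'}(g+\coth\alpha'+\coth\beta')=-Y^2+\frac{X'^2Y'^2}{X^2}\ne0 .
$$
Write $e^\alpha=\sigma_1e^{-\xi}$ and $e^{\beta'}=\sigma_2e^{-\eta}$ with $\sigma_1,\sigma_2=\pm1$. The four residues add up to
$$
-Ke^{-m\xi-n\eta}\sum_{\sigma_1,\sigma_2}\sigma_1^m\sigma_2^n\,(g-\sigma_1X+\sigma_2Y')(g+\sigma_1X'-\sigma_2Y).
$$
The sum over the signs is $4C_{m,n}$, which proves (3.5). Formula (3.3) now follows from (3.4) and
$$
\sum_{j\text{ odd}}je^{-j\Lambda}=\frac{\cosh\Lambda}{2\sinh^2\Lambda},\qquad
\sum_{j\ge2\text{ even}}je^{-j\Lambda}=\frac1{2\sinh^2\Lambda}.
$$

It remains to find the sign. By (3.2), we have $X>Y'$ and $Y>X'$. Also $\coth\xi>g+1$, so $X>g$, and likewise $Y>g$. Therefore
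$$
\begin{aligned}
C_{1,1}+C_{0,0}&=g^2+(X-Y')(Y-X')>0,\\
C_{1,0}+C_{0,0}&=(g-X)(g+X')-YY'<-YY',\\
C_{0,1}+C_{0,0}&=(g-Y)(g+Y')-XX'<-XX'.
\end{aligned}\tag{3.6}
$$
The numbers $a$ and $b-a$ are both odd exactly when $b$ is even. Since $C_{1,1}>0$, $C_{1,0}<0$, $C_{0,1}<0$, and $\cosh\Lambda>1$, the claim follows. $\square$

Theorem 3.6 applies to the example $d=0.8$ of [MGT25]. The features seen there at $\frac12,\frac13,\frac14,\dots$ are corners of the exact objective, alternately convex and concave.

### 3.4 The Number of Local Minima

**Theorem 3.7.** *Fix $g>0$. There is $c>0$ such that, for all sufficiently small $d>0$, the function $J(\cdot,g,d)$ has at least $c/d$ strict local minima at fractions with even denominator. It also has at least $c/d$ strict local maxima at fractions with odd denominator.*

*Proof.* Let $p=a/b\in[\frac14,\frac34]$ with $b\le d^{-1/2}$. Constants depend only on $g$. Let $\bar J'$ be the mean of the two one-sided derivatives at $p$. By Theorem 3.6, $p$ is a strict extremum of the stated type whenever $|\bar J'|<|\kappa|/2$.

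*Size of the corner.* Equations (3.2) are equivalent to
$$
\sinh(\eta+dq-\xi)=g\sinh\xi\,\sinh(\eta+dq),\qquad
\sinh(\xi+dp-\eta)=g\sinh\eta\,\sinh(\xi+dp).
$$
The arguments on the left are positive and add up to $d$. Hence $|\xi-\eta|\le d$, and adding the equations gives $\xi\asymp\eta\asymp\sqrt d$. It follows that
$$
X,X',Y,Y'\asymp d^{-1/2},\qquad X-X'\asymp Y-Y'\asymp1,\qquad K\asymp\sqrt d,\qquad\Lambda\le C .
$$
By (3.6), the numerator of the fraction in (3.3) is at least $C_{1,1}(\cosh\Lambda-1)$ for even $b$, and at most $-c/d$ for odd $b$. In both cases,
$$
|\kappa|\ge c\,b/\sqrt d .\tag{3.7}
$$

*Size of the mean slope.* We have $\partial_pH=f_\perp:=(\partial_\alpha-\partial_\beta)f$ and $(\partial_\alpha-\partial_\beta)D=\gamma\sinh(\beta-\alpha)$. For $\omega\in I_n$, Lemma 2.1 gives
$$
|f|\le C/W,\qquad|f_\perp|\le C(\rho(np)+W)/W^2
$$
on the whole polydisc (2.5). Put $M(\omega)=(\rho(np)+W)/W^3$. By (2.3) and Cauchy's estimates on that polydisc,
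$$
\partial_p|H(i\omega)|^2=\frac{E(\omega)}\omega+O\Bigl(\frac{M(\omega)}{\omega^2}\Bigr),
$$
where $E=-2\operatorname{Im}(\bar ff_\perp)$ is evaluated at $z=d/2+i\omega$ and $\gamma=g$.

The function $E$ is odd and has period $2\pi b$, so it has mean zero. Also $|E|\le CM$. The numbers $M_n=\int_{I_n}M$ have period $b$ in $n$. They satisfy $M_n\le C\rho(np)^{-3}$ for $b\nmid n$, and $M_b\le C/d$.

By Lemma 3.2, $\pi\bar J'=\int_0^\infty\partial_p|H|^2\,\mathrm d\omega$. The interval $[0,\pi/2]$ contributes $O(1)$. On the period starting at $\omega_k=\pi/2+2\pi bk$, with $k\ge1$, we may replace the factor $1/\omega$ multiplying $E$ by $1/\omega-1/\omega_k=O(1/(bk^2))$. Summing over the periods gives
$$
|\bar J'|\le C+C\sum_{n=1}^b\frac{M_n}n\le C\Bigl(S+\frac1{bd}\Bigr),\qquad
S=\sum_{n=1}^{b-1}\frac1{n\,\rho(na/b)^3}.\tag{3.8}
$$

*Averaging over the fractions.* Let $\bar a$ be the inverse of $a$ modulo $b$. If $na\equiv\pm k\pmod b$ with $1\le k\le b/2$, then $\rho(na/b)=k/b$ and $n\ge b\rho(k\bar a/b)$. Consequently,
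$$
\frac{\sqrt S}b\le\sqrt2\sum_{1\le k\le b/2}k^{-3/2}\rho(k\bar a/b)^{-1/2}.
$$
Fix $k$ and let $h=\gcd(k,b)$. As $a$ varies, $k\bar a/b$ takes each nonzero multiple of $h/b$ modulo $1$ at most $h$ times, and it is never an integer. Hence $\sum_a\rho(k\bar a/b)^{-1/2}\le Cb$, and so $\sum_a\sqrt S/b\le Cb$.

For large $Q$, the interval $[\frac14,\frac34]$ contains at least $cQ^2$ reduced fractions with $Q/2\le b\le Q$ and with $b$ of a prescribed parity. By Markov's inequality, at least half of them satisfy $S\le Cb^2$. Take $Q=\vartheta/\sqrt d$ with $0<\vartheta<1$. For these fractions, (3.8) gives
$$
|\bar J'|\le C\bigl(\vartheta+\sqrt d/\vartheta^2\bigr)\,b/\sqrt d .
$$
Choose first $\vartheta$ and then $d$ small. By (3.7), $|\bar J'|<|\kappa|/2$, which completes the proof. $\square$

## 4 Uniform Forcing

In this section, $J=J_{\mathrm U}$ and $H=H_{\mathrm U}$. The problem is symmetric about the midpoint, and (2.9) gives
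$$
J(p,g,0)\ge\frac1{60g}+\frac g{960}\ge\frac1{120}.\tag{4.1}
$$
The first inequality is an equality only for $p=\frac12$, and the second only for $g=4$. We show that arbitrarily weak internal damping breaks the symmetry of the joint optimum.

### 4.1 Expansion Near the Midpoint

For $x\ge0$, define
$$
\psi_g(x)=\frac1{6g}+\frac g{24}-\sum_{j\text{ odd}}\frac{g^3}{\pi^4j^4(1+8\pi^2gj^2x)} .
$$

**Lemma 4.1.** *As $(\varepsilon,d)\to(0,0)$ with $d>0$, uniformly for $g$ in compact subsets of $(0,\infty)$,*
$$
J(\tfrac12+\varepsilon,g,d)-J(\tfrac12,g,d)\ge\varepsilon^2\bigl(\psi_g(\varepsilon^2/d)+o(1)\bigr).
$$
*Equality holds if $\varepsilon^2/d$ stays bounded.*

*Proof.* We use (2.7) with $p_0=\frac12$ and $p=\frac12+\varepsilon$, where $\varepsilon\neq0$. Put $x=\varepsilon^2/d$. To identify a constant, we also allow the auxiliary case $d=0$ and $\varepsilon=1/(4N)$ with $N\in\mathbb N$. In that case $x=\infty$.

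On $\operatorname{Re}s=\sigma$, the function $H$ is even in $\varepsilon$, and $\partial_\varepsilon^2H=O(1/|s|)$ by (2.4). Since $H(-s;\frac12)=O(|s|^{-2})$, the first term of (2.7) has a second $\varepsilon$-derivative that is jointly continuous in $(\varepsilon,g,d)$, up to $d=0$. This term is therefore $\varepsilon^2(c_1(g)+o(1))$ for some $c_1(g)$.

For the second term, put
$$
S=\sinh\tfrac z2,\qquad P=2\cosh\tfrac z2+\gamma S,\qquad R=S+\gamma(\cosh\tfrac z2-1).
$$
Then $D=SP-\gamma\sinh^2z\varepsilon$ and $N_{\mathrm U}=2S\bigl(R-\gamma(\cosh z\varepsilon-1)\bigr)$. Hence
$$
\Delta H=-\frac{4\gamma}{z^3D}\Bigl(\frac RP\sinh^2z\varepsilon-S(\cosh z\varepsilon-1)\Bigr).\tag{4.2}
$$
For $s=i\omega$ with $\omega\ge\pi/2$, we have $|P|\ge c$, so
$$
|\Delta H|\le C\,\frac{\min\{\omega^2\varepsilon^2,1\}}{\omega^3|D|}.
$$
On $[0,\pi/2]$ we have $\Delta H=O(\varepsilon^2)$. Let $V_n=\frac1\pi\int_{I_n}|\Delta H|^2$. By (2.6), $\int_{I_n}|D|^{-2}\le C/(d+\rho(np)^2)$.

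Suppose first that $n\le1/(4|\varepsilon|)$. For odd $n$, we have $\rho(np)\ge\frac14$ and $V_n\le C\varepsilon^4/n^2$. For even $n$, we have $\rho(np)=n|\varepsilon|$ and $V_n\le C\varepsilon^2/n^4$. Up to $o(\varepsilon^2)$, it is thus enough to evaluate $V_{2j}$ for each fixed $j$.

Put $\nu=\omega-2\pi j$ and $\lambda=d/2+4\pi^2j^2g\varepsilon^2$. Let $\chi_j$ be $1$ for odd $j$ and $0$ for even $j$. Then
$$
D=(i\nu+\lambda)\bigl(1+O(|\nu|+d+|\varepsilon|)\bigr),\qquad R/P=g\chi_j+O(|\nu|+d),\qquad S=O(|\nu|+d).
$$
Inserting these into (4.2) and integrating gives
$$
V_{2j}=\frac{4g^4\varepsilon^4}{\pi^2j^2\lambda}\bigl(\chi_j+o(1)\bigr)
=\varepsilon^2\chi_j\,\frac{g^3}{\pi^4j^4}\Bigl(1-\frac1{1+8\pi^2gj^2x}\Bigr)+o(\varepsilon^2).
$$
Since $\sum_{j\text{ odd}}(\pi j)^{-4}=\frac1{96}$, we obtain
$$
J(p,g,d)-J(\tfrac12,g,d)=\varepsilon^2\Bigl(c_1+\frac{g^3}{96}-\sum_{j\text{ odd}}\frac{g^3}{\pi^4j^4(1+8\pi^2gj^2x)}+o(1)\Bigr)+\sum_{n>1/(4|\varepsilon|)}V_n .\tag{4.3}
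$$

The last sum is nonnegative. For even $n$, we have $|N_{\mathrm U}|\le C|S|\le C|D|$ on $I_n$, so $V_n\le Cn^{-6}$. For odd $n$, we have $V_n\le Cn^{-6}/(d+\rho(np)^2)$. The sum is therefore $O(|\varepsilon|^3)$ if $x$ is bounded. The same holds in the auxiliary case, where $\rho(np)\ge\varepsilon$ for all odd $n$.

In the auxiliary case, (2.9) shows that the left side of (4.3) equals
$$
\frac1g\sum_{n\text{ odd}}\frac{16\tan^2n\pi\varepsilon}{(n\pi)^6}+\frac{g\varepsilon^2}{24}+O(\varepsilon^4)=\varepsilon^2\Bigl(\frac1{6g}+\frac g{24}+o(1)\Bigr).
$$
Here dominated convergence applies to $n\le1/(4\varepsilon)$, and the other terms add up to $O(\varepsilon^3)$. Thus $c_1+g^3/96=1/(6g)+g/24$, and (4.3) proves the lemma. $\square$

### 4.2 Optimal Positions for Weak Internal Damping

Let $g_c=(2+2\sqrt5)^{1/2}\approx2.544$. The function $\psi_g$ increases to a positive limit, and
$$
\psi_g(0)=\frac{16+4g^2-g^4}{96g}
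$$
has the sign of $g_c-g$. The function $x\psi_g(x)$ is strictly convex. For $g>g_c$, its unique minimizer is the solution $x(g)>0$ of
$$
\sum_{j\text{ odd}}\frac{g^3}{\pi^4j^4(1+8\pi^2gj^2x)^2}=\frac1{6g}+\frac g{24}.\tag{4.4}
$$

**Theorem 4.2.**

1. *For fixed $g<g_c$ and sufficiently small $d$, the unique minimizer of $J(\cdot,g,d)$ is $\frac12$.*
2. *For fixed $g>g_c$ and sufficiently small $d>0$, minimizers of $J(\cdot,g,d)$ exist. As $d\to0$, they all satisfy $|p-\frac12|\sim\sqrt{x(g)\,d}$.*
3. *For sufficiently small $d>0$, global minimizers of $J(\cdot,\cdot,d)$ exist. As $d\to0$, they all satisfy $g\to4$, $J\to\frac1{120}$, and $|p-\frac12|\sim c_*\sqrt d$, where $c_*=\sqrt{x(4)}\approx0.0496$.*

*Proof.* By Lemmas 2.2 and 2.3 and by (4.1), the set of $p$ with $J(p,g,d)\le J(\frac12,g,d)$ shrinks to $\frac12$ as $d\to0$. Likewise, the set of $(p,g)$ with $J(p,g,d)\le J(\frac12,4,d)$ shrinks to $(\frac12,4)$, and the infimum of $J$ tends to $\frac1{120}$. Since $J$ is lower semicontinuous by Fatou's lemma, minimizers exist for small $d$. Lemma 4.1 applies to them.

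If $g<g_c$, then $\psi_g\ge\psi_g(0)>0$, so every minimizer has $\varepsilon=0$.

In the other two cases, the viscosity tends to some $g>g_c$. Since $\psi_g$ has a positive limit at infinity, $\varepsilon^2/d$ stays bounded along minimizers. For bounded $x$, Lemma 4.1 shows that moving the damper from $\frac12$ to $\frac12\pm\sqrt{xd}$ changes $J$ by $d\,(x\psi_g(x)+o(1))$. Comparing with $x=x(g)$ gives $\varepsilon^2/d\to x(g)$. $\square$

As an illustration, take the values $d=0.8$ and $g=9.695$ from [MGT25]. The asymptotic formula in part 2 gives $p\approx0.4377$, close to the value $0.4388$ computed there. The theorem itself makes no assertion at this value of $d$.

## 5 Conclusions

We determined the $\mathcal H_2$-optimal placement of one damper on a string with zero or weak internal damping. Under boundary forcing, the optimal positions are exactly unit fractions with even denominator, and the joint optimum is the midpoint. Under uniform forcing, the joint optimum lies at a distance of order $\sqrt d$ from the midpoint.

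Under boundary forcing, making the position continuous does not make the problem smooth. The objective has a corner at every rational position for all $d>0$, and for fixed viscosity it has at least $c/d$ local minima when $d$ is small.

Two questions remain open. We have not computed the range of $d$ in which the midpoint is the joint optimum under boundary forcing. We also do not know whether $d_0$ in Theorem 3.4(1) can be chosen independently of the viscosity.
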